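\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,hyperref}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\tc}{T_{\mathrm{learn}}}
\newcommand{\Nb}{\mathcal{N}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\CG}{\textsc{Collaborative-Greedy}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{A Short Proof of a Corrected Guarantee for\\ Online Collaborative Filtering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main theorem of Bresler, Chen and Shah (2014) states that, with $k$ user
types, $m$ items and on the order of $km$ users, a cosine-similarity algorithm
recommends almost only likable items after nearly $\log(km)$ time steps. Their
argument uses eleven lemmas. We give one that uses two, each an
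exponential-moment computation. The theorem cannot be proved exactly as
printed: we show that it is false, whether ties between items are broken in a
fixed order or uniformly at random. We prove its conclusion after any one of
three repairs. The first keeps the algorithm, with random ties, and the
learning time, and asks for logarithmically more users. The second keeps the
number of users and the learning time, and changes one exploration
probability. The third keeps the algorithm and the number of users, and
lengthens the learning time. Our counterexamples show that the extra
$\log m$ in the first repair cannot be avoided in general.
\end{abstract}

\section{Introduction}

A recommendation system usually cannot offer a person the same item twice, so
whatever it knows about an item must come from other people. Collaborative
filtering does this by finding users with similar ratings and letting them
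vote. In an online system the votes also decide which ratings are collected
next, and this feedback makes the method awkward to analyze.

Bresler, Chen and Shah \cite{bcs} proposed a model for this setting and an
algorithm, \CG, that mixes voting with two kinds of exploration. Their main
theorem says that the algorithm is nearly optimal after a polylogarithmic
learning time. The proof estimates the size of a user's type, the number of
jointly explored items, the numbers of good and bad neighbors, and the number
of ratings per item. It then analyzes a vote contaminated by the bad neighbors.

Our first contribution is a much shorter argument. Within the same learning
time, a union bound shows that a user's neighborhood is \emph{exactly} her
type, so there is no contamination to analyze. One supermartingale then
controls the vote on an item, however adaptively the voters were chosen. Both
error bounds are exponential in a random count. We average them over that
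count, which replaces the separate concentration estimates listed above.

Our second contribution is a correction. The printed theorem is false, because
the algorithm explores at random with probability only $n^{-\alpha}$ per step,
where $n$ is the number of users. It therefore typically does not do so at all
during the claimed learning time. We give counterexamples, and we prove the
printed inequality after changing just one of three things: the number of
users, the exploration probability, or the learning time. The assumptions on
preferences, the similarity threshold and the final time horizon all remain
those of \cite{bcs}.

\medskip
\noindent\textbf{Outline.}
Section~\ref{sec:model} recalls the model. Section~\ref{sec:algo} gives the
algorithm, the guarantee and the counterexamples. Section~\ref{sec:proof}
derives the guarantee from two lemmas, and Section~\ref{sec:discussion}
compares it with earlier work. The appendix proves the lemmas and verifies the
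second counterexample.

\section{The Model and Learning Problem}
\label{sec:model}

There are $n$ users, $m$ items and $k$ user types. Each type has a fixed
preference vector in $[0,1]^m$. Users receive independent, uniformly random
types, and $p_u$ denotes the vector of user $u$'s type. Given the types, the
ratings $Y_{ui}\in\{-1,+1\}$ are independent, with $\P(Y_{ui}=+1)=p_{ui}$. All
ratings start out hidden. At each step $t=1,2,\dots$, every user is recommended
an item that she has not yet rated, and her rating of it is revealed.

Item $i$ is \emph{likable} for $u$ if $p_{ui}>1/2$. Every type has at least
$\mu m$ likable items. Let $X_{ut}$ indicate that the item recommended to $u$
at step $t$ is likable for her. The quantity to be maximized is
\[
r_+^{(T)}\triangleq\sum_{t=1}^T\sum_{u=1}^n\E[X_{ut}].
\]

\section{The Algorithm and Its Corrected Performance Guarantee}
\label{sec:algo}

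\noindent\textbf{Algorithm.}
\CG{} has parameters $\theta$ and $\alpha$, and begins by drawing a uniformly
random ordering $\sigma$ of the items. At step $t$, one independent draw
selects one of the following actions for all users.
\begin{itemize}
\item \emph{Joint exploration}, with probability $t^{-\alpha}$. Each user gets
her first unrated item in $\sigma$.
\item \emph{Random exploration}, with probability $\varepsilon_R=n^{-\alpha}$.
Each user independently gets a uniformly random item among those she has not
rated.\footnote{In the first few steps the two exploration probabilities add up
to more than $1$. We cap the second at $1-t^{-\alpha}$.}
\item \emph{Exploitation}, with the remaining probability. Each user gets an
item of highest score among those she has not rated.
\end{itemize}
We call the sequence of these draws the \emph{schedule}.

Scores are computed as follows. After $J$ joint exploration steps, everyone has
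rated $\sigma(1),\dots,\sigma(J)$. These are the jointly explored items (see
\cite[Chapter~5]{chenshah}). The neighborhood of $u$ is
\[
\Nb_u\triangleq\Big\{v:\ \sum_{j=1}^J Y_{u\sigma(j)}Y_{v\sigma(j)}\ge\theta J\Big\}.
\]
The score of item $i$ for $u$ is the fraction of $+1$'s among the revealed
ratings of $i$ by users in $\Nb_u$, or $1/2$ if there are no such ratings.

No rule for breaking ties is specified in \cite{bcs}. We allow any rule based
on the history and on independent randomness. By \emph{uniform ties} we mean
that each user's item is drawn independently and uniformly from her maximizers.

\medskip
\noindent\textbf{Published guarantee.}
The assumptions of \cite{bcs} are these.
\begin{itemize}
\item[\textbf{A1}] For some $\Delta\in(0,1/2]$, every user $u$ and item $i$
satisfy $|p_{ui}-1/2|\ge\Delta$.
\item[\textbf{A2}] For some $\gamma\in[0,1)$, any users $u,v$ of different
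types satisfy
$\frac1m\langle 2p_u-\mathbf 1,2p_v-\mathbf 1\rangle\le4\gamma\Delta^2$.
\end{itemize}
Let $\delta\in(0,1)$, $\theta=2\Delta^2(1+\gamma)$, $\alpha\in(0,4/7]$, and
$n=O(m^C)$ for a constant $C$. Theorem~1 of \cite{bcs} asserts that
\begin{equation}
\label{eq:goal}
\frac{r_+^{(T)}}{Tn}\ge\Big(1-\frac{\tc}{T}\Big)(1-\delta)
\qquad\text{for all }\tc\le T\le\mu m,
\end{equation}
where the number of users and the learning time satisfy
\begin{equation}
\label{eq:published}
n=\Omega\Big(km\log\frac1\delta+\Big(\frac4\delta\Big)^{1/\alpha}\Big),
\qquad
\tc=\Theta\bigg(\bigg(\frac{\log\frac{km}{\Delta\delta}}{\Delta^4(1-\gamma)^2}\bigg)^{1/(1-\alpha)}
+\Big(\frac4\delta\Big)^{1/\alpha}\bigg).
\end{equation}

\noindent\textbf{Corrected guarantee.}
Define
\[
L\triangleq\frac1{\Delta^2}\log\frac{8m}{\delta},
\qquad
T_0\triangleq\bigg\lceil
\bigg(\frac{2\log(8nm/\delta)}{\Delta^4(1-\gamma)^2}\bigg)^{1/(1-\alpha)}
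+\Big(\frac4\delta\Big)^{1/\alpha}\bigg\rceil .
\]

\begin{theorem}
\label{thm:main}
Assume \textbf{A1} and \textbf{A2}. Let $\delta,\alpha\in(0,1)$,
$\theta=2\Delta^2(1+\gamma)$ and $n\ge\max\{km,(4/\delta)^{1/\alpha}\}$. Then
\CG{} satisfies \eqref{eq:goal} in each of the following cases.
\begin{itemize}
\item[(a)] Ties are uniform, $n\ge kmL$, and $\tc=T_0$.
\item[(b)] Ties are arbitrary, $\varepsilon_R$ is set to $t^{-\alpha}$ instead
of $n^{-\alpha}$, and $\tc=T_0$.
\item[(c)] Ties are arbitrary, and $\tc=T_0+\lceil8n^\alpha L\rceil$.
\end{itemize}
\end{theorem}

When $n=O(m^C)$, the time $T_0$ is at most of the order given in
\eqref{eq:published}, and increasing $\tc$ only weakens \eqref{eq:goal}. So (a)
and (b) achieve the published learning time in every parameter. The condition
$n\ge\max\{km,(4/\delta)^{1/\alpha}\}$ follows from the published one, reading
$\log(1/\delta)$ as at least a constant when $\delta$ is near $1$. So (b) and
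(c) need only the published number of users.

Two examples show that some repair is needed. Both have $k=1$, so \textbf{A2}
holds with $\gamma=0$. Fix $\Delta$ and $\alpha$, and let $m\to\infty$ with
\[
m\ll n\le m^2,\qquad(\log m)^{1/(1-\alpha)}\ll T\le\mu m .
\]
Whatever its implied constants, the published statement then gives
$r_+^{(T)}/(Tn)\to1$. In both examples the limit is $0$.

\begin{example}[Ties in a fixed order]
\label{ex:fixed}
Let $m$ be even, with $p_{ui}=0$ for $i\le m/2$ and $p_{ui}=1$ otherwise, so
that $\Delta=\mu=1/2$. Break ties toward the smallest index, and let
$T\le m/2$. Until the first random exploration, all users receive the same
items. Indeed, if they have done so up to now, then every remaining item has
score $1/2$ for everyone. Exploitation then gives everyone the smallest
remaining index, which is unlikable, and joint exploration also gives everyone
the same item. Hence
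\[
\frac{r_+^{(T)}}{Tn}\le Tn^{-\alpha}+\frac1T\sum_{t=1}^Tt^{-\alpha}.
\]
This tends to $0$ whenever $1\ll T\ll n^\alpha$, for instance when $n=m^2$ and
$T=\lfloor m^\alpha\rfloor$. So the published statement fails for every
$\alpha$, and the factor $n^\alpha$ in (c) is needed.
\end{example}

\begin{example}[Uniform ties]
\label{ex:uniform}
Let $\alpha<1/2$ and $n=\frac1{16}m\log_2m$. For a suitable
$T=\Theta(\log^2m)$, take $T$ likable items with $p_{ui}=3/4$, take $\sqrt m$
\emph{decoys} with $p_{ui}=1/4$, and set $p_{ui}=0$ for the rest. Thus
$\Delta=1/4$ and $\mu m=T$. After the first exploitation step, lucky decoys
occupy $T$ distinct score levels above every likable item, and each later step
clears at most one of these levels. Appendix~\ref{app:example} proves that
$r_+^{(T)}/(Tn)\to0$. So the published statement also fails with uniform ties,
and for fixed $\Delta$ and $\delta$ the order $m\log m$ in (a) cannot be
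lowered in general.
\end{example}

\section{Proof of Theorem~\ref{thm:main}}
\label{sec:proof}

We use one elementary estimate throughout. For $0\le x\le1$, an indicator $I$
satisfies $\E[e^{-xI}]=1-(1-e^{-x})\E[I]\le e^{-x\E[I]/2}$. A sum $Z$ of
independent indicators therefore satisfies
\begin{equation}
\label{eq:avg}
\E[e^{-xZ}]\le e^{-x\E[Z]/2}\qquad(0\le x\le1).
\end{equation}
In particular, Markov's inequality with $x=1$ gives
\begin{equation}
\label{eq:tail}
\P(Z<z)\le e^{-z}\qquad\text{whenever }\E[Z]\ge4z.
\end{equation}

Fix a user $u$, let $\G_u$ be the set of users of her type, and consider the
system after $t\le m$ steps. The first lemma says that joint exploration
identifies $\G_u$.

\begin{lemma}
\label{lem:nbhd}
$\P(\Nb_u\ne\G_u)\le n\exp\big(-\Delta^4(1-\gamma)^2t^{1-\alpha}\big)$.
\end{lemma}

The second lemma says that $\G_u$ votes correctly. A rating by a user in $\G_u$
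is \emph{correct} if it is $+1$ on a likable item or $-1$ on an unlikable one.
An item is \emph{misjudged} unless its revealed ratings from $\G_u$ include
strictly more correct ones than incorrect ones.

Call a recommendation \emph{blind} if it is made by random exploration or,
when ties are uniform, in the first step that is not a joint exploration.
Before that step, all users have rated the same items and every other item has
score $1/2$, so exploitation with uniform ties is the same as random
exploration. Every blind recommendation is thus an independent uniform choice
among the user's unrated items. Let $Q$ be the total number of blind
recommendations, over all users, in the first $t$ steps. It is determined by
the schedule.

\begin{lemma}
\label{lem:vote}
$\displaystyle
\P(\text{some item is misjudged}\mid\text{schedule})
\le m\exp\Big(-\frac{\Delta^2Q}{km}\Big)$.
\end{lemma}

The lemmas are proved in Appendices~\ref{app:nbhd} and~\ref{app:vote}. We
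combine them by a union bound, so the dependence between neighborhoods and
votes plays no role.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\tc\le t<T\le\mu m$. If $\Nb_u=\G_u$ and no item is misjudged, then $u$'s
likable items score above $1/2$ and all others score below $1/2$. Since
$t<\mu m$, she has a likable item left, so exploitation at step $t+1$
recommends one.

That step explores with probability at most $\delta/4+\delta/4$. The bound in
Lemma~\ref{lem:nbhd} is at most $\delta/8$ because $t\ge T_0$. The bound in
Lemma~\ref{lem:vote} is at most $\delta/8$ when $Q\ge kmL$. Hence
\begin{equation}
\label{eq:step}
\P(X_{u,t+1}=0)\le\frac{3\delta}4+\P(Q<kmL).
\end{equation}
We check that the last term is at most $\delta/4$.

In case (a), $Q\ge n\ge kmL$ unless all of the first $t$ steps are joint
explorations. This has probability at most $t^{-\alpha}\le\delta/4$.

In cases (b) and (c), $Q\ge nR\ge kmR$, where $R$ counts the random exploration
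steps so far. The steps $s\in(t/2,t]$ have $s^{-\alpha}\le1/2$, so the cap on
$\varepsilon_R$ does not affect them. Thus $\E[R]\ge t^{1-\alpha}/2\ge4L$ in
(b), using $\Delta\le1/2$, and $\E[R]\ge tn^{-\alpha}/2\ge4L$ in (c). By
\eqref{eq:tail}, $\P(R<L)\le e^{-L}\le\delta/4$.

In every case $\E[X_{u,t+1}]\ge1-\delta$. Summing over the $n$ users and the
$T-\tc$ values of $t$ gives \eqref{eq:goal}.
\end{proof}

\section{Discussion and Related Work}
\label{sec:discussion}

The closest work is \cite{bcs}, whose guarantee is also presented in the
monograph of Chen and Shah \cite{chenshah}. The model, the algorithm, and the
plan of treating neighborhoods first and votes second are all from \cite{bcs}.
The pairwise estimate inside our Lemma~\ref{lem:nbhd} is that of their Lemmas 8
and~9, reproved here in a single computation. Our private item orderings in
Appendix~\ref{app:vote} imitate their shared ordering $\sigma$.

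The published argument breaks in two places, which we have not seen reported.
Lemma~10 of \cite{bcs} treats users as exploring independently, although one
draw decides for all of them. Lemma~3 there assumes a lower bound on
$nt^{1-\alpha}$, whereas its proof needs one on $tn^{1-\alpha}$. One could
instead give each user her own exploration coin and correct the exponents.
Appendix~\ref{app:coins} derives that version from \eqref{eq:step} as well. It
reaches the published learning time once $n\ge(km)^{1/(1-\alpha)}$, whereas
case (a) needs only $n\ge kmL$.

Exact recovery of the types is not a new idea. Bresler and Karzand \cite{bk} and
Huleihel, Pal and Shayevitz \cite{hps} use it for algorithms with a dedicated
clustering phase. Heckel and Ramchandran \cite{hr} obtain a guarantee of similar
form with far fewer users, for a different algorithm that explores items in
batches. The exponential supermartingale in Lemma~\ref{lem:vote} is the standard
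one of Hoeffding \cite{hoeffding} and Azuma \cite{azuma}. Our use of Maclaurin's
inequality is the exponential case of Hoeffding's comparison between sampling
with and without replacement \cite[Theorem~4]{hoeffding}.

Example~\ref{ex:uniform} uses $\alpha<1/2$ and a vanishing $\mu$, both of which
the published statement allows. We do not know whether the factor $\log m$ in
case (a) can be removed when $\mu$ is bounded below or $\alpha\ge1/2$.

\begin{thebibliography}{9}
\small

\bibitem{azuma}
K.~Azuma.
Weighted sums of certain dependent random variables.
\emph{T\^ohoku Mathematical Journal}, 19(3):357--367, 1967.

\bibitem{bcs}
G.~Bresler, G.~H. Chen, and D.~Shah.
A latent source model for online collaborative filtering.
In \emph{Advances in Neural Information Processing Systems}, pages 3347--3355,
2014. Numbering follows arXiv:1411.6591.

\bibitem{bk}
G.~Bresler and M.~Karzand.
Regret bounds and regimes of optimality for user-user and item-item
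collaborative filtering. arXiv:1711.02198, 2017.

\bibitem{chenshah}
G.~H. Chen and D.~Shah.
Explaining the success of nearest neighbor methods in prediction.
\emph{Foundations and Trends in Machine Learning}, 10(5--6):337--588, 2018.
Revised as arXiv:2502.15900.

\bibitem{hlp}
G.~H. Hardy, J.~E. Littlewood, and G.~P\'olya.
\emph{Inequalities}. Cambridge University Press, second edition, 1952.

\bibitem{hr}
R.~Heckel and K.~Ramchandran.
The sample complexity of online one-class collaborative filtering.
In \emph{International Conference on Machine Learning}, 2017. arXiv:1706.00061.

\bibitem{hoeffding}
W.~Hoeffding.
Probability inequalities for sums of bounded random variables.
\emph{Journal of the American Statistical Association}, 58(301):13--30, 1963.

\bibitem{hps}
W.~Huleihel, S.~Pal, and O.~Shayevitz.
Learning user preferences in non-stationary environments.
arXiv:2101.12506, 2021.

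\end{thebibliography}

\appendix
\section{Appendix}

The two lemmas use two textbook inequalities. \emph{Hoeffding's lemma}
\cite{hoeffding} says that a random variable $\xi\in[-1,1]$ satisfies
$\E[e^{x\xi}]\le\exp(x\E[\xi]+x^2/2)$ for all real $x$. \emph{Maclaurin's
inequality} \cite{hlp} says that, for $a_1,\dots,a_m\ge0$, the average of
$\prod_{i\in A}a_i$ over all $J$-element sets $A$ is at most
$(\frac1m\sum_ia_i)^J$. Sections \ref{app:example} and~\ref{app:coins} are not
needed for Theorem~\ref{thm:main}.

\subsection{Proof of Lemma~\ref{lem:nbhd}}
\label{app:nbhd}

Since $\theta\le1$, we always have $u\in\Nb_u$. Fix $v\ne u$, and condition on
the types and the schedule, which fixes $J$. The signs $\xi_i=Y_{ui}Y_{vi}$ are
independent, and the average of their means is
$c=\frac1m\langle2p_u-\mathbf1,2p_v-\mathbf1\rangle$. Put
$g=2\Delta^2(1-\gamma)$. If $v\in\G_u$, then \textbf{A1} gives
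$c\ge4\Delta^2=\theta+g$. Otherwise \textbf{A2} gives
$c\le4\gamma\Delta^2=\theta-g$.

The set $\{\sigma(1),\dots,\sigma(J)\}$ is uniform and independent of the
$\xi_i$. Apply Maclaurin's inequality, and then Hoeffding's lemma to $\xi_I$
for a uniformly random index $I$:
\[
\E\Big[\exp\Big(x\sum_{j=1}^J\xi_{\sigma(j)}\Big)\Big]
\le\Big(\frac1m\sum_{i=1}^m\E[e^{x\xi_i}]\Big)^J
\le e^{J(xc+x^2/2)}.
\]
Take $x=-g$ if $v\in\G_u$, and $x=g$ otherwise. By Markov's inequality, the sum
falls on the wrong side of $\theta J$ with probability at most
$e^{J(x(c-\theta)+x^2/2)}\le e^{-g^2J/2}$.

Now average over the schedule. The count $J$ is a sum of independent indicators
with mean $\sum_{s\le t}s^{-\alpha}\ge t^{1-\alpha}$, so \eqref{eq:avg} gives
$\E[e^{-g^2J/2}]\le e^{-g^2t^{1-\alpha}/4}$. A union bound over $v$ completes
the proof. \qed

\subsection{Proof of Lemma~\ref{lem:vote}}
\label{app:vote}

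Fix the schedule. Give each user $v$ an independent uniform ordering $\sigma_v$
of the items, and let each of her blind recommendations be her first unrated
item in $\sigma_v$. This does not change the law of the process: swapping two
of her unrated items in $\sigma_v$ leaves the past unchanged, so each unrated
item is equally likely to come first. If $v$ has received $R_v$ blind
recommendations, then she has rated the first $R_v$ items of $\sigma_v$.

Fix an item $i$. Let $N$ be the number of its revealed ratings from $\G_u$, and
let $S$ be the number of correct ones minus the number of incorrect ones. Thus
$i$ is misjudged exactly when $S\le0$. Also,
\[
N\ge B\triangleq
\big|\{v\in\G_u:\ i\text{ is among the first }R_v\text{ items of }\sigma_v\}\big|.
\]

Condition on the types, all the orderings and the tie-breaking randomness,
which fixes $B$. Reveal the ratings one at a time, in the order in which the
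algorithm requests them. Each request is determined by the earlier answers and
concerns a new entry of $Y$. So, given the past, each rating of $i$ from $\G_u$
adds $1$ to $N$ and adds to $S$ a sign $\xi$ with mean at least $2\Delta$.
Hoeffding's lemma gives $\E[e^{2\Delta^2-2\Delta\xi}\mid\text{past}]\le1$.
Hence $M=e^{2\Delta^2N-2\Delta S}$ is a supermartingale that starts at $1$. If
$S\le0$ after step $t$, then $M\ge e^{2\Delta^2B}$. By Markov's inequality,
this has conditional probability at most $e^{-2\Delta^2B}$.

Given only the schedule and $u$'s type, $B$ is a sum of independent indicators,
one per user, with mean at least $\sum_vR_v/(km)=Q/(km)$. By \eqref{eq:avg},
$\E[e^{-2\Delta^2B}]\le e^{-\Delta^2Q/(km)}$. A union bound over $i$ completes
the proof. \qed

\subsection{Verification of Example~\ref{ex:uniform}}
\label{app:example}

Let the integer $\lambda$ tend to infinity, and set $m=2^{16\lambda}$ and
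$n=\lambda m$. Let $q_1>\dots>q_T$ be the rationals in $[7/8,1]$ with
denominator at most $\lambda$. They include $1-a/(8b)$ for all coprime
$1\le a\le b\le\lambda/8$. A positive proportion of integer pairs are coprime,
so $T=\Theta(\lambda^2)$. In particular $T\gg(\log m)^{1/(1-\alpha)}$, because
$\alpha<1/2$.

With probability at least $1-Tn^{-\alpha}-T(T+\sqrt m)/m=1-o(1)$, the first $T$
steps contain no random exploration and the first $T$ items of $\sigma$ all have
$p_{ui}=0$. Condition on such a schedule and ordering. Joint exploration then
touches no likable item and no decoy. All users agree on the jointly explored
items, so they are all neighbors and share the same scores. If no step
exploits, no likable item is recommended. Otherwise, the first exploitation
step sends the users independently and uniformly to the unrated items. We claim
that just after it, with probability $1-o(1)$,
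\begin{itemize}
\item[(i)] every likable item has score below $7/8$, and
\item[(ii)] for each $j\le T$, at least two decoys have score exactly $q_j$.
\end{itemize}

For (i), a likable item receives a binomial number $N$ of ratings, with
$\E[N]\ge\lambda$. By Hoeffding's inequality and \eqref{eq:avg}, its score is
at least $7/8$ with probability at most $\E[e^{-N/32}]\le e^{-\lambda/64}$.
This suffices, since $Te^{-\lambda/64}\to0$.

For (ii), Markov's inequality shows that, with probability $1-o(1)$, at most
$n/2$ users are sent to decoys. Expose the decoys one at a time, each with its
raters and their ratings. As long as at most $n/2$ users have been exposed, the
next decoy receives $\mathrm{Bin}(n',1/m')$ ratings, where $n/2\le n'\le n$ and
$m/2\le m'\le m$. Let $r\le\lambda$ be the denominator of $q_j$. The
conditional probability that this decoy receives exactly $r$ ratings, of which
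$q_jr$ are positive, is at least
\[
\binom{n'}{r}\Big(\frac1{m'}\Big)^r\Big(1-\frac1{m'}\Big)^{n'}4^{-r}
\ge\Big(\frac{n'}{rm'}\Big)^r4^{-n'/m'}4^{-r}
\ge2^{-\lambda}4^{-2\lambda}4^{-\lambda}=2^{-7\lambda}.
\]
Split the $2^{8\lambda}$ decoys into two fixed halves. The probability that
some half misses some $q_j$ is at most $o(1)+2T\exp(-2^{\lambda-1})=o(1)$.

Assume (i) and (ii), and mark two decoys at each level $q_j$. We show by
induction that, just before the $j$th subsequent exploitation step, the likable
items and the marked decoys at levels $q_j,\dots,q_T$ have received no further
ratings. This is clear for $j=1$. If it holds for $j$, then each user has rated
at most one of the two marked decoys at level $q_j$, so she is given an item of
score at least $q_j$. That item is neither likable nor a marked decoy at a
lower level, which proves the claim for $j+1$.

Likable items are therefore recommended only in the first exploitation step,
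and $r_+^{(T)}/(Tn)\le1/T+o(1)\to0$. \qed

\subsection{Separate Exploration Coins}
\label{app:coins}

Suppose that, in each step that is not a joint exploration, each user
independently explores at random with probability $n^{-\alpha}$ and exploits
otherwise. Include these coins in the schedule. The proofs of both lemmas and
of \eqref{eq:step} apply unchanged. We claim that, for any tie rule and any
$n\ge(4/\delta)^{1/\alpha}$, inequality \eqref{eq:goal} holds with
\[
\tc=T_0+\big\lceil64kmL/n^{1-\alpha}\big\rceil .
\]
Let $t\ge\tc$. The number of non-joint steps up to $t$ has mean at least $t/4$.
By \eqref{eq:tail}, it is at least $t/16$ except with probability
$e^{-t/16}\le\delta/8$. Given such a set of non-joint steps, $Q$ is at least a
binomial variable with mean at least $tn^{1-\alpha}/16\ge4kmL$. By
\eqref{eq:tail} again, $\P(Q<kmL)\le\delta/8+e^{-kmL}\le\delta/4$, and the claim
follows from \eqref{eq:step}.

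Separate coins do not rescue the published statement. In
Example~\ref{ex:uniform}, the first non-joint step is still uniform, so (i) and
(ii) still hold with probability $1-o(1)$. Later random explorations hit one of
the $3T$ likable or marked items with probability
$O(T^2n^{1-\alpha}/m)=o(1)$. When they do not, the same induction applies.

\end{document}
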